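\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cU}{\mathcal U}

\begin{document}
\title{Band Policies for Nondegenerate Scalar Diffusions\\ with Finite Action Sets and Analytic Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A nondegenerate scalar diffusion is controlled over a finite horizon by means
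of finitely many actions. Each action has its own drift, variance, and running
cost, which are real-analytic functions of time and state. We prove that,
outside an at most countable set of times, the set of optimal actions changes
at only finitely many states in each bounded interval. Under the usual
Lipschitz and growth conditions, it follows that a band policy is exactly
optimal for every continuous terminal cost. No convexity, monotonicity,
transversality, or genericity is assumed. The conclusion fails for
infinitely differentiable data. The proof compares the value function with
exact local solutions of the Bellman equation that are tangent to a switching
surface, and counts the nodal curves of the difference of their marginal
costs. We do not determine whether exceptional times actually occur.
\end{abstract}

\section{Introduction}
We consider a controller who steers a scalar diffusion by choosing, at each
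instant, one of finitely many operating modes. The mode determines the drift,
the variance, and the rate at which cost accrues. Dynamic programming provides
an optimal feedback, but in general only as a Borel function of time and
state. What one hopes to implement is a \emph{band policy}: at each time the
state line is cut by isolated thresholds, and one action is used between
consecutive thresholds. This paper shows that, for analytic data, nothing is
lost by insisting on that form.

Threshold and band policies have a long history in stationary problems, where
the Bellman equation is an ordinary differential equation
\cite{Pliska,Rath,Sheng,WangZenios}. Over a finite horizon, Miller
\cite{Miller} proved that a finite Markov chain with finitely many actions has
a piecewise constant optimal policy. There, too, the Bellman equation is a
system of ordinary differential equations. In deterministic control,
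analyticity gives a regular synthesis for planar single-input time-optimal
problems \cite{Sussmann}, while Fuller's example \cite{Fuller} shows that
switchings can accumulate even for polynomial data.

For diffusions over a finite horizon, the closest result is that of Miao
\cite{Miao}, who asks whether an action can reappear as the state varies and
how many thresholds are needed. That paper proves that the actions occur in
the order of a convex hull. It assumes state-independent coefficients, no
running cost, and a uniformly convex terminal cost $G$ with $G'/G''$
increasing, and it leaves operating costs and action-dependent state
multipliers open. Miao and Bai \cite{MiaoBai} obtain two thresholds for an
interval of actions and a quadratic terminal cost. Their numerical examples
indicate that actions reappear once a running cost or a state-dependent
volatility is added. For general data the basic structural question is
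therefore finiteness rather than order.

There are two obstacles. First, the difference of two Hamiltonians does not
solve a homogeneous equation. Running costs and state dependence act on it as
sources, so thresholds can be created and their number is not monotone in
time. Second, the value function is not analytic. Its linearized equation has
a leading coefficient that jumps across the very thresholds we want to count.
The zero-set theorems of \cite{Angenent,HuangJiang} require more regular
coefficients. The free boundary theorem of \cite{KSC} treats two phases under
a flatness hypothesis, whereas here any number of actions may tie, to any
order.

Our main result, Theorem~\ref{thm:main}, states that for analytic coefficients
and running costs the thresholds are locally finite at all but countably many
times. It is a local statement about classical solutions and does not involve
the terminal cost. It covers holding costs, operating costs, action-dependent
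state multipliers, and variances that cross. Theorem~\ref{thm:band} deduces
that a band policy is optimal. These results give neither an ordering of the
actions nor smoothness of the thresholds in time.

The proof removes the sources by subtracting an exact local solution of the
nonlinear equation. At most points of a switching surface, we construct such a
solution backward in time with its last time slice lying in the surface. This
rules out accumulation there. The remaining points lie on analytic sets of
lower dimension, along which we construct ordered families of solutions by
solving in the state direction. Accumulation then forces three nodal curves to
meet, and a planar argument shows that this happens at only countably many
times.

Several ingredients are borrowed. The lexicographic choice of an action from
Taylor coefficients is Miller's device \cite{Miller}. The backward
construction uses the Gevrey method familiar from boundary control of the heat
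equation \cite{MRR}. The planar argument is a version of Moore's theorem on
triods \cite{Moore}. We also need Angenent's description of zeros
\cite{Angenent} for measurable coefficients. A proof of that auxiliary
statement, based on the determinants of Karlin and McGregor \cite{KM}, is
included.

Section~\ref{sec:model} states the results. Section~\ref{sec:linear} collects
the linear theory, Section~\ref{sec:comparison} constructs the comparison
solutions, and Section~\ref{sec:proof} proves the two theorems. Three longer
arguments are placed in the appendices.

\section{Weak formulation, HJB equation, and main results}\label{sec:model}
Let $\mathcal I=\{1,\dots,N\}$ be the action set and let $t\in(0,T)$ denote
time to go. An admissible system consists of a filtered probability space, a
Brownian motion $W$, a progressively measurable $\mathcal I$-valued process
$I$, and a solution of
\begin{equation}\label{eq:state}
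 dX_s=b_{I_s}(t-s,X_s)\,ds+\sqrt{2a_{I_s}(t-s,X_s)}\,dW_s,\qquad X_0=x.
\end{equation}
Taking the infimum over admissible systems, set
\begin{equation}\label{eq:value}
 v(t,x)=\inf\E\Bigl[\int_0^t f_{I_s}(t-s,X_s)\,ds+G(X_t)\Bigr].
\end{equation}

\begin{assumption}\label{ass:main}
For every $i\in\mathcal I$:
\begin{enumerate}
\item $a_i,b_i,f_i$ are continuous on $[0,T]\times\R$ and real analytic on
$(0,T)\times\R$, and $a_i\ge\underline a>0$;
\item $\sqrt{a_i}$ and $b_i$ are Lipschitz in $x$ uniformly in $t$, the
function $G$ is continuous, and $f_i$ and $G$ grow at most polynomially.
\end{enumerate}
\end{assumption}

Dynamic programming and the interior estimates for concave equations
\cite{FS,Krylov80,Wang} show that $v$ is continuous, grows polynomially, and is
a $C^{1,2}$ solution in $(0,T)\times\R$ of
\begin{equation}\label{eq:hjb}
 v_t=\min_{i\in\mathcal I}H_i[v],\qquad H_i[v]:=a_iv_{xx}+b_iv_x+f_i.
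\end{equation}
An equivalent form is
\begin{equation}\label{eq:sideways}
 v_{xx}=\max_{i\in\mathcal I}R_i[v],\qquad R_i[v]:=(v_t-b_iv_x-f_i)/a_i.
\end{equation}
Let $\cA(t,x)$ be the set of minimizers in \eqref{eq:hjb}. Its elements are
called \emph{active}. A \emph{threshold} at time $t$ is a state in no
neighborhood of which $\cA(t,\cdot)$ is constant.

\begin{theorem}[Local finiteness of thresholds]\label{thm:main}
Let $a_i>0$, $b_i$, and $f_i$ be real analytic on an open set
$\cO\subset\R^2$, and let $v\in C^{1,2}(\cO)$ solve \eqref{eq:hjb}. There is
an at most countable set $E$ such that, for $t\notin E$, every compact subset
of $\{x:(t,x)\in\cO\}$ contains only finitely many thresholds at time $t$.
\end{theorem}

A \emph{band policy} is a Borel map $\iota:(0,T)\times\R\to\mathcal I$ such
that, for every $t$, the function $\iota(t,\cdot)$ has finitely many
discontinuities in each bounded interval.

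\begin{theorem}[Optimal band policy]\label{thm:band}
Under Assumption~\ref{ass:main} there is a band policy $\iota$ with the
following property. From every $(t,x)\in(0,T)\times\R$, equation
\eqref{eq:state} with $I_s=\iota(t-s,X_s)$ has a weak solution, and every such
solution attains \eqref{eq:value}.
\end{theorem}

\begin{remark}[Smoothness is not enough]\label{rem:smooth}
Take $N=2$, $a_1=a_2=1$, and $b_1=-b_2=1$. Let $G'$ be a sum of smooth bumps
with alternating signs and disjoint supports accumulating at $0$. If their
heights decrease fast enough, both $G'$ and $|G'|$ belong to $C_c^\infty$.
With the smooth holding cost $f_1=f_2=|G'|-G''$, the value is $v=G$. The
unique optimal action then alternates infinitely often near $0$ at every time.
\end{remark}

\section{Linear equations and their nodes}\label{sec:linear}

\subsection{Estimates with measurable coefficients}
Write $\cQ_r=(-r^2,0]\times(-r,r)$, and let $\cQ_r(t_0,x_0)$ be its translate.
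The letters $A,B$ denote measurable functions with
$\Lambda^{-1}\le A\le\Lambda$ and $|B|\le\Lambda$. We use the equations
\begin{align}
 U_t&=AU_{xx}+BU_x,\label{eq:N}\\
 z_t&=(Az_x+Bz)_x.\label{eq:D}
\end{align}
Solutions of \eqref{eq:N} are taken in $W^{1,2}_{2,\mathrm{loc}}$, so that
$U_t,U_{xx}\in L^2_{\mathrm{loc}}$. They obey the strong maximum principle
\cite{Krylov87}, and $z=U_x$ is a weak solution of \eqref{eq:D}. Weak solutions
of \eqref{eq:D} are H\"older continuous, nonnegative ones satisfy Harnack's
inequality, and the fundamental solution has two-sided Gaussian bounds
\cite{Aronson,LSU}.

In one space dimension the Dirichlet problem for $U_t=AU_{xx}+F$ is well posed
in $W^{1,2}_2$; the a priori bound follows on multiplying by $U_{xx}$ (see also
\cite{Krylov15}). Together with the H\"older estimate for the equation
satisfied by $U_x$, this gives the following. If
$|U_t-AU_{xx}|\le\Lambda(|U_x|+|U|)+K$ in $\cQ_R$ and $r<R$, then
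\begin{equation}\label{eq:interior}
 \|U\|_{W^{1,2}_2(\cQ_r)}+\|(U,U_x)\|_{C^{\theta/2,\theta}(\cQ_r)}
 \le C\bigl(\|U\|_{L^2(\cQ_R)}+K\bigr),
\end{equation}
where $\theta>0$ and $C$ depend only on $\Lambda,r,R$.

\begin{lemma}[Regularity of the value]\label{lem:reg}
In the setting of Theorem~\ref{thm:main}, $v_x$ is $C^1$ in $(t,x)$, and
$v_{xx}$ belongs to $H^1_{\mathrm{loc}}(\cO)$ and is locally Lipschitz in $x$.
\end{lemma}
\begin{proof}
The time difference quotients $U$ of $v$ are locally uniformly bounded. Up to
a bounded error, $U_t$ lies between the minimum and the maximum of
$a_iU_{xx}+b_iU_x$. Hence \eqref{eq:interior} applies uniformly. It follows
that $v_t\in W^{1,2}_{2,\mathrm{loc}}$ and that $v_{tx}$ is continuous. The
claims about $v_{xx}$ follow from \eqref{eq:sideways}.
\end{proof}

\subsection{Nodes}
A continuous function $z$ has a \emph{node of order $k\ge1$} at $(t_0,x_0)$ if
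the following holds in some rectangle
$(t_0-\sigma,t_0]\times[x_0-\delta,x_0+\delta]$. The only zero at time $t_0$ is
$x_0$. For $t<t_0$ the zeros form $k$ continuous interior curves
$\xi_1(t)<\dots<\xi_k(t)$, and $z(t,\cdot)$ changes sign at each of them. These
curves necessarily tend to $x_0$ as $t\uparrow t_0$.

\begin{proposition}[Zeros with measurable coefficients]\label{prop:zeros}
Let $z$ solve \eqref{eq:D} in $\cQ_R$, with $z(0,0)=0$ and
$z(0,\cdot)\not\equiv0$. Then:
\begin{enumerate}
\item[(a)] $z$ has a node at the origin;
\item[(b)] $\sup_{|x|\le r}|z(0,x)|\ge r^d$ for some $d$ and all small $r$;
\item[(c)] if $r_m\downarrow0$, $\lambda_m>0$, and $\lambda_mz(r_m^2t,r_mx)$
converges uniformly on $\cQ_1$ to $\bar z\not\equiv0$, then
$\bar z(0,\cdot)\not\equiv0$.
\end{enumerate}
\end{proposition}
\begin{proof}
The proof occupies Appendix~\ref{app:zeros}.
\end{proof}

\begin{lemma}[Integration raises the order]\label{lem:rolle}
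Let $z$ have a node of order $k$ at the origin. Let $U$ be continuous, obey
the strong maximum and minimum principles, and vanish at the origin. Suppose
that $U(t,\cdot)$ is strictly increasing on intervals where $z(t,\cdot)>0$ and
strictly decreasing on intervals where $z(t,\cdot)<0$. Then $U$ has a node of
order $k+1$ at the origin.
\end{lemma}
\begin{proof}
The points $\xi_m(t)$ are alternately strict local maxima and minima of
$U(t,\cdot)$. The strong maximum principle, applied in small rectangles around
a curve, shows that $U$ strictly decreases along a curve of maxima and
strictly increases along a curve of minima. These values tend to
$U(0,0)=0$, so the maxima are positive and the minima are negative. This gives
exactly one zero between consecutive curves.

If $\xi_1$ is a curve of maxima, then $z(0,\cdot)>0$ on $[-\delta,0)$, and so
$U(0,-\delta)<0$. For $t$ near $0$ there is therefore exactly one zero to the
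left of $\xi_1(t)$. The case of minima and the region to the right of $\xi_k$
are symmetric. All $k+1$ zeros are sign changes, so they vary continuously.
\end{proof}

\begin{lemma}[Logarithmic derivative at a zero]\label{lem:log}
Let $U\in W^{1,2}_2(\cQ_R)$ satisfy $|U_t-AU_{xx}|\le C(|U_x|+|U|)$ and
$U(0,0)=0$. Either $U(0,\cdot)$ vanishes near $0$, or $0$ is an isolated zero
of $U(0,\cdot)$ and $|U_x/U|(0,x)\to\infty$ as $x\to0$.
\end{lemma}
\begin{proof}
Write $U_t=AU_{xx}+BU_x+B_0U$ with bounded $B,B_0$. After rescaling a small
cylinder to $\cQ_1$, the lower-order coefficients are small. By
\eqref{eq:interior}, the solutions with boundary data $1$ and $x$ are then
close to $1$ and $x$ near the origin, together with their state derivatives.
Taking linear combinations and scaling back, we obtain for every $K\in\R$ a
solution $\psi$ with $\psi=1$ and $\psi_x=K$ at the origin.

Near the origin, $U/\psi$ solves an equation of the form \eqref{eq:N}. By
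Proposition~\ref{prop:zeros}, $(U/\psi)_x(0,\cdot)$ either vanishes near $0$
or has no zero in a punctured neighborhood of $0$. In the first case
$U(0,\cdot)$ vanishes near $0$. In the second, $U(0,x)\ne0$ there, and
$U_x/U-\psi_x/\psi$ has the sign of $x$. Since $K$ is arbitrary, the claim
follows.
\end{proof}

\section{Comparison solutions and contact with the value}\label{sec:comparison}
Theorem~\ref{thm:main} is local. We may thus take $\cO$ to be a rectangle, and
we identify actions whose triples $(a_i,b_i,f_i)$ coincide on it.

Let $V$ be a second local solution of \eqref{eq:hjb}. Its \emph{gaps} are
$\gamma_k=H_k[V]-V_t$. They are nonnegative and their minimum is zero. The
difference $w=v-V$ satisfies
\begin{equation}\label{eq:w}
 w_t=\min_k\,(a_kw_{xx}+b_kw_x+\gamma_k).
\end{equation}
If $k$ is active for $v$ and $l$ is active for $V$, then
$w_t=a_kw_{xx}+b_kw_x+\gamma_k\le a_lw_{xx}+b_lw_x$. Thus $w$ solves
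\eqref{eq:N}, with $(A,B)$ a convex combination of $(a_k,b_k)$ and
$(a_l,b_l)$, and
\begin{equation}\label{eq:activegap}
 \gamma_k\le C(|w_{xx}|+|w_x|)\qquad\text{for }k\in\cA(t,x).
\end{equation}
Our aim is to choose $V$ so that one derivative of each gap is bounded by a
multiple of the gap. By \eqref{eq:activegap}, equation \eqref{eq:w} can then be
differentiated in that direction without producing a source.

A subset of a connected analytic manifold is \emph{thin} if it is covered by
countably many connected analytic submanifolds of smaller dimension. The zero
set of a nonzero analytic function is thin, because at each zero some
derivative vanishes and has nonzero gradient. Given countably many analytic
functions, call a point \emph{generic} if each of them that vanishes there
vanishes identically. The nongeneric points form a thin set.

\subsection{Solutions with a prescribed last slice}
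\begin{lemma}\label{lem:slice}
Let $S(t,x,p)$ be analytic and put $D=\partial_x+S\partial_p$. Let $\Sigma$ be
a connected analytic submanifold of $\cO\times\R$, contained in the domain of
$S$, to which $D$ is tangent and on which $t$ is not constant. For every
$(t_0,x_0,p_0)\in\Sigma$ outside a thin set, \eqref{eq:hjb} has a $C^\infty$
solution $V$ in some $\cQ_r(t_0,x_0)$ such that
\[
 V_x(t_0,x_0)=p_0,\qquad V_{xx}=S(t,x,V_x)\ \text{ on }\{t=t_0\},\qquad
 |\partial_x\gamma_k|\le C\gamma_k\ \text{ for all }k.
\]
\end{lemma}
\begin{proof}
Let $\varphi''=S(t_0,x,\varphi')$ and $\varphi'(x_0)=p_0$. The curve
$(t_0,x,\varphi'(x))$ lies in $\Sigma$ for $x$ near $x_0$. For each action
$l$, let $V^l$ be the formal solution of $V_t=H_l[V]$, in powers of $t_0-t$,
that equals $\varphi$ at $t_0$. Eliminating the higher derivatives of
$\varphi$ gives
\[
 H_k[V^l]-H_l[V^l]=\sum_{n\ge0}c^l_{k,n}(t_0,x,\varphi'(x))\,(t_0-t)^n
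\]
with analytic functions $c^l_{k,n}(t,x,p)$. Let the given point be generic in
$\Sigma$ for these functions and for all $a_k-a_l$ and $b_k-b_l$.

Put $\cK_{-1}=\mathcal I$. Suppose that the series $V^l$, $l\in\cK_{n-1}$,
agree through order $n$. The coefficient of $(t_0-t)^n$ in $H_k[V^l]$ is then
independent of $l\in\cK_{n-1}$. Let $\cK_n$ consist of the $k\in\cK_{n-1}$ that
minimize this coefficient at $x_0$. By genericity their coefficients agree for
all $x$ near $x_0$, so the series $V^l$, $l\in\cK_n$, agree through order
$n+1$. Choose $l$ in the nonempty set $\cK=\bigcap_n\cK_n$.

If $\cK=\{l\}$, let $V$ be a smooth local solution of $V_t=H_l[V]$ with
$V(t_0,\cdot)=\varphi$. One exists by Lemma~\ref{lem:gevrey}, and its Taylor
series in time is $V^l$.

If $\cK$ contains a second action $k$, we claim that $V^l$ converges, and we
let $V$ be its sum. Formally,
\[
 (a_k-a_l)V^l_{xx}+(b_k-b_l)V^l_x+f_k-f_l=0.
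\]
The projection of $\Sigma$ to the $(t,x)$ plane has interior points. Hence each
of $a_k-a_l$ and $b_k-b_l$ is either identically zero or nonzero at
$(t_0,x_0)$. They are not both identically zero, since the actions are
distinct. If $a_k\equiv a_l$, the identity gives $V^l_x$ explicitly. Otherwise
it expresses $V^l_{xx}$ through $V^l_x$, and $V^l_{xt}=\partial_xH_l[V^l]$
becomes an analytic ordinary differential equation in $t$ for $V^l_x$. In both
cases $V^l_x$ converges, and so does $V^l$.

Now $H_k[V]-V_t$ vanishes identically for $k\in\cK$. For
$k\in\cK_{n-1}\setminus\cK_n$ it is $(t_0-t)^n$ times a smooth function that is
positive near $(t_0,x_0)$. This proves all the assertions.
\end{proof}

\begin{proposition}\label{prop:slice}
Let $V$ be as in Lemma~\ref{lem:slice}, with $p_0=v_x(t_0,x_0)$, and let
$w=v-V$. Either $w_x(t_0,\cdot)$ vanishes near $x_0$, or $x_0$ is an isolated
zero of it and $|w_{xx}/w_x|(t_0,x)\to\infty$ as $x\to x_0$.
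\end{proposition}
\begin{proof}
By Lemma~\ref{lem:reg}, we may differentiate \eqref{eq:w} in $x$. Almost
everywhere the derivative of the minimum is that of an active branch. For such
a branch, $|\partial_x\gamma_k|\le C(|w_{xx}|+|w_x|)$ by \eqref{eq:activegap}.
Lemma~\ref{lem:log} therefore applies to $U=w_x$.
\end{proof}

\subsection{Solutions glued along a curve}
\begin{lemma}\label{lem:glue}
Let $s,P,Q$ be analytic functions of $(t,c)$ on a connected open subset of
$\R\times\R^m$, $m\ge0$, with $(t,s)\in\cO$. Let $(t_*,c_*)$ lie outside a
suitable thin set. For $c$ near $c_*$, there are $C^{1,2}$ solutions $V^c$ of
\eqref{eq:hjb} in a fixed neighborhood of $(t_*,s(t_*,c_*))$ such that
\begin{equation}\label{eq:glue}
 V^c_x=P,\quad V^c_t=Q\quad\text{on }x=s(t,c),\qquad
 |(\partial_t+s_t\partial_x)\gamma_k|\le C\gamma_k.
\end{equation}
On each side of the curve, $V^c$ is the restriction of an analytic function of
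$(t,x,c)$. The function $V^c_x$ is $C^1$ in $(t,x,c)$, and $C$ is independent
of $c$.
\end{lemma}
\begin{proof}
Put $\xi=x-s(t,c)$. For each action $l$, the Cauchy--Kovalevskaya theorem in
the direction $\xi$ gives a local analytic solution
$V^l=\sum_nV_n^l(t,c)\xi^n$ of $V_{xx}=R_l[V]$ with
$\partial_tV_0=Q+s_tP$ and $V_1=P$. Let $(t_*,c_*)$ be generic for the Taylor
coefficients in $\xi$ of all the functions $R_l[V^l]-R_k[V^l]$.

The coefficient of $\xi^n$ in $R_k[V]$ depends only on $V_0,\dots,V_{n+1}$, and
in the equation for action $k$ it determines $V_{n+2}$. We may therefore repeat
the selection in Lemma~\ref{lem:slice}, now maximizing the successive
coefficients. It produces an action $l^+$ such that, for $V=V^{l^+}$, each
\[
 \gamma_k=a_k\bigl(R_{l^+}[V]-R_k[V]\bigr)
\]
is either zero or a power of $\xi$ times a positive analytic function.
Expanding in $-\xi$ produces an action $l^-$ for the other side. Use $V^{l^+}$
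for $\xi\ge0$ and $V^{l^-}$ for $\xi\le0$. The two series have the same
$V_0,V_1,V_2$, which gives the stated regularity. The derivative in
\eqref{eq:glue} is taken at fixed $\xi$, so the bound follows from the form of
the gaps.
\end{proof}

We call these \emph{glued solutions}. The value $v$ has \emph{contact} with a
glued solution $V$ at a point of its curve if
\begin{equation}\label{eq:contact}
 v_x=V_x,\qquad v_t=V_t,\qquad v_{tx}=V_{tx}
\end{equation}
there. By \eqref{eq:sideways}, the first two equalities imply $v_{xx}=V_{xx}$.

\begin{proposition}[Contact produces three nodal curves]\label{prop:three}
Let $v$ have contact with a glued solution $V$ at $(t_0,x_0)$, and suppose that
$(v_x-V_x)(t_0,\cdot)$ does not vanish identically near $x_0$. Then $v_x-V_x$
has a node of order at least three at $(t_0,x_0)$.
\end{proposition}
\begin{proof}
Use the variables $t-t_0$ and $x-s(t)$. This only adds $s'$ to every $b_k$, and
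it preserves \eqref{eq:contact} and nodes. Let $w=v-V$, normalized by
$w(0,0)=0$, and put $\zeta=w_t$. Then $w_x$, $\zeta$, and $\zeta_x$ vanish at
the origin.

\emph{Step 1: estimates.} Differentiate \eqref{eq:w} in time, as
Lemma~\ref{lem:reg} permits. Using $|\partial_t\gamma_k|\le C\gamma_k$,
\eqref{eq:activegap}, and $|w_{xx}|\le C(|\zeta|+|w_x|)$, we obtain
\begin{equation}\label{eq:zeta}
 |\zeta_t-A'\zeta_{xx}|\le C(|\zeta_x|+|\zeta|+|w_x|),
\end{equation}
where $A'$ is the coefficient $a_k$ of an active action. After parabolic
rescaling by $r$, the three terms on the right acquire the factors
$r,r^2,r^3$. Apply \eqref{eq:interior} to the rescaled $w$, and then to its
time derivative. This gives
\begin{equation}\label{eq:scaled}
 \sup_{\cQ_r}\bigl(r|w_x|+r^2|w_t|+r^2|w_{xx}|\bigr)\le C\sup_{\cQ_{2r}}|w|.
\end{equation}
It also bounds the rescaled $w$ and $\zeta$ in $W^{1,2}_2$, and the rescaled
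$w,w_x,\zeta,\zeta_x$ in a H\"older norm, in terms of the same supremum.

\emph{Step 2: a limit.} By Proposition~\ref{prop:zeros}, $w_x$ has a node of
some order $k$. By part (b) of that proposition and \eqref{eq:scaled},
$\omega(r)=\sup_{\cQ_r}|w|$ is bounded below by a power of $r$. Hence there are
$r_n\downarrow0$ with $\omega(4r_n)\le C\omega(r_n)$. Put
$w_n=w(r_n^2t,r_nx)/\omega(r_n)$ and $\zeta_n=\partial_tw_n$. Along a
subsequence, these functions and their state derivatives converge uniformly on
$\cQ_2$. Call the limits $\bar w$ and $\bar\zeta=\bar w_t$.

Each of the two limits solves an equation $U_t=AU_{xx}$. To see this, note
that solving such an equation is equivalent to
\[
 U_t^2+U_{xx}^2\le(\Lambda+\Lambda^{-1})U_tU_{xx}\quad\text{a.e.}
\]
The approximating functions satisfy this inequality with an error tending to
zero in $L^1$. Against a test function $\chi\ge0$, the left side is weakly
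lower semicontinuous. The right side converges, because
$\int\chi U_tU_{xx}=\int(\tfrac12\chi_tU_x^2-\chi_xU_xU_t)$.

In particular, $\bar w_{xx}$ lies between $\Lambda^{-1}\bar\zeta$ and
$\Lambda\bar\zeta$. After integration in $x$, this holds at every time by
continuity.

\emph{Step 3: counting.} We have $\bar w(0,0)=0$ and
$\sup_{\cQ_1}|\bar w|=1$, so $\bar w_x\not\equiv0$ on $\cQ_1$.
Proposition~\ref{prop:zeros}(c) gives $\bar w_x(0,\cdot)\not\equiv0$. Since
$\bar w_x$ and $\bar\zeta$ vanish at the origin, Step 2 implies
$\bar\zeta_x(0,\cdot)\not\equiv0$. The function $\bar\zeta_x$ solves
\eqref{eq:D} and vanishes at the origin, so it has a node there. By
Lemma~\ref{lem:rolle}, $\bar\zeta$ has a node of order at least two. Apply that
lemma again to $U=\bar w_x$, which solves \eqref{eq:D} with $B=0$. It follows
that $\bar w_x(t,\cdot)$ has at least three sign changes for some $t<0$. The
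same is true of $\partial_xw_n$ for large $n$, so $k\ge3$.
\end{proof}

\begin{proposition}[Ordered families]\label{prop:count}
Let $\{V^c\}$ be a family of glued solutions on an open set $\cU$ such that the
functions $V^c_x$ are totally ordered on $\cU$. The points of $\cU$ at which the
hypotheses of Proposition~\ref{prop:three} hold for some $V^c$ occur at no more
than countably many times.
\end{proposition}
\begin{proof}
At such a point $(t_0,x_0)$, choose a rational $t_1<t_0$ close to $t_0$. Over
$(t_1,t_0)$, three consecutive nodal curves bound two regions $\Omega^+$ and
$\Omega^-$. These are connected components of
\[
 \{\pm(v_x-V^c_x)>0\}\cap\cU\cap\{t>t_1\},
\]
and on each of them the supremum of $t$ is $t_0$. Label the point by $t_1$ and
by one rational point from each region. There are countably many labels.

Suppose that a second point, with data $t_0',c',\Omega'^\pm$, has the same
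label, and say $V^c_x\le V^{c'}_x$. Then $\Omega'^+\subset\Omega^+$ and
$\Omega^-\subset\Omega'^-$. The first inclusion gives $t_0'\le t_0$ and the
second gives $t_0\le t_0'$. Thus the label determines the time.
\end{proof}

\section{Construction and verification of the band policy}\label{sec:proof}
Fix distinct actions $i,j$ and put $u_{ij}=H_j[v]-H_i[v]$. Call $(t_0,x_0)$ a
\emph{chattering point} for this pair if, on one side of $x_0$,
\begin{enumerate}
\item there are $x_n\to x_0$, $x_n\ne x_0$, with $i,j\in\cA(t_0,x_n)$; and
\item $u_{ij}(t_0,\cdot)$ does not vanish identically on any interval with
endpoint $x_0$.
\end{enumerate}
Arbitrarily close to a threshold there are states with a strictly smaller
active set. Since there are finitely many pairs, every accumulation point of
thresholds on a time slice is a chattering point for some pair. It is thus
enough to show that the chattering points of a fixed pair occur at countably
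many times.

At a chattering point, $v_x(t_0,\cdot)$ cannot agree near $x_0$ with the
derivative of a glued solution. Otherwise $u_{ij}(t_0,\cdot)$ would be analytic
up to $x_0$ from each side. The nonvanishing hypothesis of
Proposition~\ref{prop:three} is therefore automatic at such points.

\subsection{Reduction of dimension}
\begin{lemma}\label{lem:one}
Let $Y\subset\cO\times\R^2$ be an analytic submanifold of dimension at most
one. The chattering points with $(t,x,v_x,v_t)\in Y$ occur at countably many
times.
\end{lemma}
\begin{proof}
Outside countably many time slices, $Y$ is a countable union of analytic graphs
$t\mapsto(s,P,Q)(t)$. Fix one, and let $E_Y$ be the corresponding set of times.
Discard the isolated points of $E_Y$ and the countable thin set of
Lemma~\ref{lem:glue}. Near each remaining time there is a glued solution $V$
with data $(s,P,Q)$. At the times in question, $v_x=V_x$, $v_t=V_t$, and
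$v_{xx}=V_{xx}$ on the curve. Differentiating $v_x(t,s(t))=P(t)$ along $E_Y$
gives
\[
 v_{tx}+s'v_{xx}=P'=V_{tx}+s'V_{xx}.
\]
These are therefore contact points. Apply Proposition~\ref{prop:count} to the
single solution $V$, and use a countable covering.
\end{proof}

\begin{lemma}\label{lem:regular}
Suppose that on an open set $\cO'\subset\cO$ the operator $H_j-H_i$ factors as
\[
 H_j[U]-H_i[U]=\mu\,(\alpha U_{xx}+\beta U_x+g),
\]
where $\mu,\alpha,\beta,g$ are analytic and $\mu$ has only isolated zeros on
each time slice. Assume either that $\alpha$ has no zeros, or that
$\alpha\equiv0$ and $\beta$ has no zeros. Then the chattering points in $\cO'$
occur at countably many times.
\end{lemma}
\begin{proof}
Assume first that $\alpha$ has no zeros. Put
\[
 S=-(\beta p+g)/\alpha,\qquad \Phi=a_iS+b_ip+f_i,\qquad
 D=\partial_x+S\partial_p.
\]
At the points $x_n$ in the definition of chattering, $v_{xx}=S(t,x,v_x)$ and
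$v_t=\Phi(t,x,v_x)$. Passing to the limit and differentiating along that
sequence gives
\begin{equation}\label{eq:jet}
 v_{xx}=S,\qquad v_t=\Phi,\qquad v_{tx}=D\Phi
\end{equation}
at every chattering point.

We show by induction on $\dim\Sigma$ that, for each connected analytic
submanifold $\Sigma\subset\cO'\times\R$, the chattering points with
$(t,x,v_x)\in\Sigma$ occur at countably many times. For $\dim\Sigma\le1$ this
follows from \eqref{eq:jet} and Lemma~\ref{lem:one}. In higher dimension, the
induction hypothesis lets us discard thin subsets of $\Sigma$. We may also
assume that $t$ is not constant on $\Sigma$.

\emph{Case 1: $D$ is everywhere tangent to $\Sigma$.} Take $V$ from
Lemma~\ref{lem:slice} and put $w=v-V$. On the slice $t=t_0$ we have
$H_i[V]=H_j[V]$, and hence
\[
 u_{ij}=\mu\,(\alpha w_{xx}+\beta w_x).
\]
By Proposition~\ref{prop:slice}, this function either vanishes near $x_0$ or
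has no zero in a punctured neighborhood of $x_0$. So there is no chattering
outside the thin set.

\emph{Case 2: $D$ is not everywhere tangent.} Then $\dim\Sigma=2$, and $D$ is
transverse to $\Sigma$ outside a thin set. The plane field
\[
 dp=S\,dx+(D\Phi)\,dt
\]
contains $D$, so it meets $T\Sigma$ in a line field. The only direction in
this plane with $dt=0$ is that of $D$. Hence $dt\ne0$ on the line field. We
obtain local analytic coordinates $(t,c)$ on $\Sigma$ in which $x=s(t,c)$,
$p=P(t,c)$, and
\begin{equation}\label{eq:flowbox}
 P_t-Ss_t=D\Phi,\qquad P_c-Ss_c\ne0.
\end{equation}
The second relation expresses transversality.

Apply Lemma~\ref{lem:glue} with $Q=\Phi$, and discard its thin set. At a
chattering point with coordinates $(t,c)$ we have $V^c_x=v_x$ and $V^c_t=v_t$,
so $V^c_{xx}=v_{xx}=S$. Differentiate the identity $V^c_x(t,s(t,c))=P(t,c)$ in
$t$ and in $c$. By \eqref{eq:jet} and \eqref{eq:flowbox},
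\[
 V^c_{tx}=D\Phi=v_{tx},\qquad \partial_cV^c_x=P_c-Ss_c\ne0
\]
at that point. Thus each such point is a contact point, and near it the
functions $V^c_x$ are ordered for nearby $c$. Proposition~\ref{prop:count} and a
countable covering complete the induction. Taking for $\Sigma$ the components
of $\cO'\times\R$ proves the lemma when $\alpha$ has no zeros.

If $\alpha\equiv0$, put $P=-g/\beta$ and $S=P_x$. At a chattering point,
$v_x=P$ and $v_{xx}=S$, so again $v_t=\Phi$. The surface $\{p=P\}$ is tangent
to $D$. Case 1 applies to it, now with $u_{ij}=\mu\beta w_x$, and its thin
subsets are covered by Lemma~\ref{lem:one}.
\end{proof}

The remaining points lie on curves where the leading coefficient of $H_j-H_i$
vanishes.

\begin{lemma}\label{lem:curve}
The chattering points on an analytic curve $x=s(t)$ occur at countably many
times.
\end{lemma}
\begin{proof}
The proof occupies Appendix~\ref{app:curve}.
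\end{proof}

\subsection{Proofs of the main results}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a pair $i,j$. If $a_i\equiv a_j$ and $b_i\equiv b_j$, then
$u_{ij}=f_j-f_i$ is analytic and there is no chattering. Otherwise let $Z$ be
the zero set of $a_j-a_i$, or that of $b_j-b_i$ when $a_i\equiv a_j$.
Lemma~\ref{lem:regular} applies on $\cO\setminus Z$ with $\mu=1$. The set $Z$
is thin, so it is covered by countably many time slices and countably many
analytic curves $x=s(t)$. Lemma~\ref{lem:curve} applies to these curves. Let
$E$ be the union, over all pairs, of the countable sets of times so obtained.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:band}]
Take $E$ from Theorem~\ref{thm:main}. Put $\iota(t,x)=\min\cA(t,x)$ for
$t\notin E$ and $\iota(t,x)=1$ for $t\in E$. This is a band policy. The
closed-loop drift and volatility are Borel and grow at most linearly, and the
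volatility is bounded away from zero. A weak solution therefore exists
\cite{Krylov80}, and $\sup_s|X_s|$ has all moments.

For almost every $s$ we have $t-s\notin E$, and then the chosen action attains
the minimum in \eqref{eq:hjb}. By It\^o's formula,
\[
 v(t-s,X_s)+\int_0^sf_{I_r}(t-r,X_r)\,dr
\]
is a local martingale on $[0,t)$. By polynomial growth and the moment bounds,
its supremum is integrable. Letting $s\uparrow t$ shows that the expected cost
equals $v(t,x)$.
\end{proof}

\section{Conclusion}
Under Assumption~\ref{ass:main}, a finite-action scalar diffusion problem has
an optimal band policy, whatever the shape of its costs.
Remark~\ref{rem:smooth} shows that analyticity cannot be weakened to
smoothness. Since Theorem~\ref{thm:main} is local, it applies in any open region
where \eqref{eq:hjb} holds classically, such as the interior of the state
interval in a problem with reflection or absorption. We have not shown that the
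exceptional set $E$ is empty, and we know no analytic example in which it is
not. That question does not affect the optimal cost, because a policy can be
changed freely at countably many times.

\appendix
\section{Zeros of solutions with measurable coefficients}\label{app:zeros}
This appendix proves Proposition~\ref{prop:zeros}.

\subsection{Nodal components}
Let $z$ solve \eqref{eq:D} in a rectangle $[t_1,t_2]\times\bar I$ and be
continuous on it. Call $z$ \emph{admissible} if on each lateral side it is
either identically zero or nowhere zero. A \emph{component} is a connected
component $\Omega$ of $\{z\ne0\}$ in the closed rectangle. It is
\emph{interior} if it misses the lateral sides.

Let $\Omega$ be interior and let $\phi$ be a smooth weight. Put
$\psi=e^{-\phi}z\mathbf1_\Omega$ and $\cE_\Omega(t)=\int\psi^2\,dx$. Test the
equation with $e^{-2\phi}(|z|-\varepsilon)^+\operatorname{sgn}z\,\mathbf1_\Omega$
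and let $\varepsilon\downarrow0$. The result is
\begin{equation}\label{eq:energy}
 \tfrac12\cE_\Omega'=-\int\bigl[\phi_t\psi^2+A(\psi_x^2-\phi_x^2\psi^2)
 +B\psi(\psi_x-\phi_x\psi)\bigr]\,dx.
\end{equation}
By Gronwall's inequality, every component of an admissible solution reaches
the bottom side. Arcs in different components cannot cross, and this has two
classical consequences (compare \cite{Matano}).
\begin{enumerate}
\item[(S1)] The number of sign changes of an admissible solution is
nonincreasing in time.
\item[(S2)] On the top side, no point of opposite sign lies between two points
of one component. Hence, if $z(t_2,\cdot)$ is set to zero outside $n$
components, the result has fewer than $n$ sign changes.
\end{enumerate}

\subsection{A lower bound from few sign changes}
Let $\cP$ be the solution operator of \eqref{eq:D} on $I$, from time $-\tau$ to
time $0$, with zero lateral values. Its kernel has a Gaussian upper bound that
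is independent of $I$.

\begin{lemma}\label{lem:lower}
Let $0<\delta\le1$, $0<\ell\le\eta\le\frac12$, $n\ge2$, $\tau=\delta^2/n$, and
$I\supset(-2\delta,2\delta)$. Let $x_1<\dots<x_{2n}$ and $y_1<\dots<y_{2n}$ lie
in $[-\delta,\delta]$, with gaps at least $\ell\delta/n$ and $\eta\delta/n$,
respectively. Let $z$ be admissible on $[-\tau,0]\times\bar I$. Suppose that
$z(-\tau,\cdot)$ has fewer than $n$ sign changes, and that
$|z(-\tau,\cdot)|\ge\varepsilon$ within distance $\eta\delta/(2n)$ of each
$y_j$. Then
\[
 \max_j|z(0,x_j)|\ge\varepsilon\,\ell^{Cn},\qquad C=C(\Lambda,\eta).
\]
\end{lemma}
\begin{proof}
\emph{Step 1: disjoint tubes.} For $s=-t\in[0,\tau]$, set
\[
 h(s)=\Bigl(\frac{\ell^2\delta^2}{n^2}+\frac sn\Bigr)^{1/2},\qquad
 \vartheta=\frac{h(s)-h(0)}{h(\tau)-h(0)},\qquad
 \xi_j=(1-\vartheta)x_j+\vartheta y_j.
\]
Since $h(\tau)-h(0)\ge\delta/(2n)$, direct calculation gives
\[
 \xi_{j+1}-\xi_j\ge\frac{\eta h}2,\qquad|\xi_j'|\le\frac2h,\qquad
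 \int_0^\tau h^{-2}\,ds=n\log(1+\ell^{-2}).
\]
The tubes $\{|x-\xi_j|<\eta h/5\}$ are disjoint, and the base of the $j$th lies
within $\eta\delta/(2n)$ of $y_j$. Let $0\le\chi_j\le1$ be continuous,
supported in that base, and equal to one on its middle half.

Suppose for now that $A$ and $B$ are smooth. Let $u_j$ solve \eqref{eq:D} in
the $j$th tube, with initial value $\chi_j$ and zero lateral values. By the
H\"older estimate at the initial time, $u_j\ge\frac12$ on the axis of the tube
for a time $ch(\tau)^2$. Cylinders centered on the axis, of width $c\eta h$ and
duration $c(\eta)h^2$, fit in the tube. A Harnack chain along the axis
therefore has at most $Cn\log(1/\ell)$ links, and it gives
$u_j(0,x_j)\ge\ell^{Cn}$.

\emph{Step 2: a determinant.} Let $z_k$ solve the Dirichlet problem on $I$ with
initial value $\chi_k$. On the chamber $\{X_1<\dots<X_{2n}\}\subset I^{2n}$,
the function $\det[z_k(t,X_j)]$ solves the parabolic equation whose spatial
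operator is the sum of the operators in \eqref{eq:D}, one for each $X_j$. It
vanishes on the boundary and has initial value $\prod_j\chi_j(X_j)$. By the
maximum principle it is nonnegative, and on the product of the tubes it
dominates $\prod_ju_j(t,X_j)$. Hence
\begin{equation}\label{eq:det}
 \det\bigl[\cP\chi_k(x_j)\bigr]_{j,k=1}^{2n}\ge\ell^{Cn^2}.
\end{equation}
The constant depends only on $\Lambda$ and $\eta$. Mollifying the coefficients
extends \eqref{eq:det} to measurable $A$ and $B$.

\emph{Step 3: a perturbation.} Let $\Delta_m$ be the largest absolute value of
an $m\times m$ minor of this matrix. Its entries are bounded, so
$\Delta_n\le C^nn!$. By \eqref{eq:det}, some $m\in\{n+1,\dots,2n\}$ satisfies
$\Delta_m/\Delta_{m-1}\ge\ell^{Cn}$. By Cramer's rule, the inverse of a
submatrix attaining $\Delta_m$ has entries bounded by $\ell^{-Cn}$. We can thus
find $\chi=\sum_kc_k\chi_k$, with $|c_k|\le\varepsilon/2$, such that $\cP\chi$
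takes the alternating values $\pm\varepsilon\ell^{Cn}/(4n)$ at $m$ of the
points $x_j$.

Adding $\chi$ does not change the sign of $z(-\tau,\cdot)$ anywhere. By (S1),
$z(0,\cdot)+\cP\chi$ has fewer than $n$ sign changes. Therefore
$|z(0,x_j)|\ge\varepsilon\ell^{Cn}/(4n)$ for some $j$. Enlarging $C$ absorbs
the factor $4n$.
\end{proof}

Suitable points $y_j$ exist whenever $|z(-\tau,\cdot)|\ge\varepsilon$ on a
subinterval of $[-\delta,\delta]$ of length $2\eta\delta$.

\subsection{Proof of Proposition~\ref{prop:zeros}}
Steps 1 and 2 use only that $z(0,\cdot)\not\equiv0$.

\emph{Step 1: the zero set $Z$ of $z(0,\cdot)$ has measure zero.} Suppose not.
Slide an interval of length $2\delta$ from a density point of $Z$ to a point
outside $Z$. For every small $\delta$ we meet an interval exactly half of whose
measure belongs to $Z$. Translate it to $(-\delta,\delta)$. We may assume that
$|z|\le1$ on $\overline{\cQ_\rho}$, where $\rho$ is independent of $\delta$. In
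this step $c$ and $C$ are independent of $\delta$ and $n$.

Put $\tau=\delta^2/n$, $\tau_0=\delta/n$, and $I=(-\rho,\rho)$. Let $\tilde z$
solve the Dirichlet problem on $I$ from time $-\tau_0$. Its initial value is
$z(-\tau_0,\cdot)$ multiplied by a cutoff that equals one on
$[-\rho/2,\rho/2]$. On that interval, compare $|z-\tilde z|$ with the
whole-line solution whose initial value is $C\mathbf1_{\{|x|>\rho/2\}}$, after
extending the coefficients. The Gaussian bounds give
\begin{equation}\label{eq:cutoff}
 |z-\tilde z|\le Ce^{-c/\tau_0}=Ce^{-cn/\delta}
 \qquad\text{on }[-\tau_0,0]\times[-\delta,\delta].
\end{equation}

Consider the components of $\tilde z$ in $[-\tau_0,-\tau]\times\bar I$. Use
\eqref{eq:energy} with $\phi=\kappa x^2/|t|$, where $\kappa=\kappa(\Lambda)>0$
is small. Then
\[
 \cE_\Omega'\le-c\int\Bigl(\psi_x^2+\frac{x^2}{t^2}\psi^2\Bigr)dx+C\cE_\Omega.
\]
Functions belonging to different components are orthogonal. The first $m$
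eigenvalues of $-\partial_x^2+x^2/t^2$ sum to $m^2/|t|$. By Ky Fan's principle,
any $m$ components that reach time $-\tau$ satisfy
\[
 \frac d{dt}\sum_{k=1}^m\log\cE_{\Omega_k}\le-\frac{cm^2}{|t|}+Cm.
\]
Since $\tau/\tau_0=\delta$, the $m$th largest energy at time $-\tau$ is at most
$C\delta^{cm}$.

Write $\tilde z(-\tau,\cdot)=z^\sharp+z^\flat$, where $z^\sharp$ retains the
$n$ components of largest energy, or all of them if there are fewer. Then
$\|e^{-\phi}z^\flat\|_2\le C\delta^{cn}$. Decreasing $\kappa$ if necessary, we
obtain from the Gaussian upper bound and the Cauchy--Schwarz inequality
\begin{equation}\label{eq:flat}
 |\cP z^\flat(x)|\le C\tau^{-1/4}e^{2\kappa n}\delta^{cn},\qquad|x|\le\delta.
\end{equation}

Choose a finite union $J$ of closed intervals in $(-\delta,\delta)\setminus Z$
with measure at least $\delta/2$. There is $\varepsilon>0$, independent of $n$,
such that $|\tilde z(-\tau,\cdot)|\ge\varepsilon$ on a fixed neighborhood of
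$J$ for all large $n$. A component meeting $\{-\tau\}\times J$ has energy at
least $c_J\varepsilon^2e^{-2\kappa n}$. If $\delta$ is small and $n$ is large,
it is therefore retained in $z^\sharp$.

Each of the sets $J$ and $Z\cap[-\delta,\delta]$ contains $2n$ points with gaps
at least $\delta/(8n)$. By (S2), Lemma~\ref{lem:lower} applies to the Dirichlet
solution with initial value $z^\sharp$, with $\ell=\eta=\frac18$, $y_j\in J$,
and $x_j\in Z$. Combining it with \eqref{eq:cutoff} and \eqref{eq:flat} gives
\[
 \varepsilon\,8^{-Cn}\le Ce^{-cn/\delta}
 +C(n/\delta^2)^{1/4}\bigl(e^{2\kappa}\delta^c\bigr)^n.
\]
For a sufficiently small fixed $\delta$ this fails as $n\to\infty$.

\emph{Step 2: sign changes are locally finite.} Translate any given point of
the slice to the origin. By Step 1, there are small $\delta,\sigma>0$ such that
$z(t,x)\ne0$ for $x\in\{\pm\delta,\pm2\delta\}$ and $-3\sigma\le t\le0$. We may
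also arrange that $|z|\ge\varepsilon$ on $[-3\sigma,0]\times J$ for some
interval $J\subset(-\delta,\delta)$. Constants may now depend on these choices.

Fix $t_*\in[-\sigma,0]$ and a large $n$, and put $\tau=\delta^2/n$. Repeat the
energy argument for the interior components in
$[-3\sigma,t_*-\tau]\times[-2\delta,2\delta]$, now with $\phi=0$. The first $m$
Dirichlet eigenvalues sum to at least $cm^3$, so the $m$th largest final energy
is at most $Ce^{-cm^2}$. Retain the components that meet the lateral sides and
the $n-2$ largest interior ones. For large $n$ these include the one
containing $J$. The remainder $z^\flat$ has $L^2$ norm at most $Ce^{-cn^2}$.

Subtract from $z$ the Dirichlet solution with initial value $z^\flat$, and
apply Lemma~\ref{lem:lower}. For an interval $\omega\subset[-\delta,\delta]$
and $\ell=\min\{\eta,|\omega|/(2\delta)\}$, we obtain
\[
 \sup_\omega|z(t_*,\cdot)|\ge\varepsilon\ell^{Cn}-Cn^{1/4}e^{-cn^2}.
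\]
Take $n$ to be a large multiple of $\log(1/\ell)$. The supremum is then at least
$\exp(-C\log^2\ell)$. With H\"older continuity, this implies the weaker bound
\begin{equation}\label{eq:interval}
 \int_\omega z(t,x)^2\,dx\ge e^{-C/|\omega|},\qquad-\sigma\le t\le0.
\end{equation}

Now let $\Omega$ be an interior component in $[-\sigma,0]\times[-\delta,\delta]$
that reaches time $0$. Put $L=-\log\cE_\Omega$, with $\phi=0$. When $L(t)>0$,
inequality \eqref{eq:interval} shows that every interval in the time-$t$
section of $\Omega$ has length at most $C/L(t)$. Poincar\'e's inequality and
\eqref{eq:energy} then give $L'\ge cL^2-C$. Since $L(0)$ is finite, $L(-\sigma)$
is bounded above by a constant independent of $\Omega$. The energies at time
$-\sigma$ have a finite sum, so there are finitely many such components. By
(S2), $z(0,\cdot)$ has finitely many sign changes in $[-\delta,\delta]$.

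\emph{Step 3: the node.} Let $k(t)$ be the number of sign changes of
$z(t,\cdot)$ on $[-\delta,\delta]$. Steps 1 and 2 apply at every
$t\in[-\sigma,0]$. Thus $k$ is finite, and it is nonincreasing by (S1).

We claim that the number of zeros at time $t$ is at most $k(t')$ for every
$t'<t$. Enclose any finite collection of these zeros in disjoint intervals at
whose endpoints $z(t,\cdot)\ne0$. For $t'$ close to $t$, the function
$z(t',\cdot)$ must change sign in each interval. Otherwise the maximum
principle and Harnack's inequality would exclude a zero there at time $t$.
This proves the claim.

In particular, the zeros at time $0$ are isolated. Shrink the rectangle so that
$0$ is the only such zero, the lateral sides contain no zeros, and $k(t)$
equals a constant $k$ on $[-\sigma,0)$. Then $k\ge1$. For $-\sigma<t<0$ there
are exactly $k$ zeros, and each is a sign change, so they depend continuously
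on $t$. This proves (a).

\emph{Step 4: the lower bounds.} Work in the rectangle of the node, where $z$
is admissible and has at most $k$ sign changes. For (b), apply
Lemma~\ref{lem:lower} with a fixed small $\delta$ and a fixed large $n>k$.
Choose the $x_j$ in $[0,r]$, with $\ell=r/(2\delta)$.

For (c), choose $\tau_1\in(0,1)$ and an interval $J\subset(-1,1)$, of length at
most one, on which $|\bar z(-\tau_1,\cdot)|\ge2\varepsilon$. Fix $n>k$ with
$n\tau_1\ge1$. Apply Lemma~\ref{lem:lower} to $\lambda_mz$, with
\[
 \delta=r_m\sqrt{n\tau_1},\qquad\ell=\eta=\frac{|J|}{2\sqrt{n\tau_1}},\qquad
 x_j,y_j\in r_mJ.
\]
The resulting lower bound is independent of $m$, so it passes to
$\bar z(0,\cdot)$. \qed

\section{Local solutions with a prescribed analytic slice}\label{app:gevrey}
\begin{lemma}\label{lem:gevrey}
Let $a>0$, $b$, $f$, and $\varphi$ be analytic near the origin. Then
$V_t=aV_{xx}+bV_x+f$ has a $C^\infty$ solution in a full neighborhood of the
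origin with $V(0,\cdot)=\varphi$.
\end{lemma}
\begin{proof}
After multiplying $V$ by a positive analytic function, we may write the
equation as
\begin{equation}\label{eq:normal}
 V_{xx}=a^{-1}V_t+c_0V+F,
\end{equation}
with analytic $c_0$ and $F$. The formal solution $\sum_nV_n(x)t^n$ obeys
\[
 (n+1)V_{n+1}=\sum_{j\le n}L_{n-j}V_j+F_n.
\]
Here $L_j$ is a second-order operator, and its coefficients and $F_j$ are
bounded by $C^{j+1}$ on a small complex disc. Let $d(x)\le1$ be the distance to
the boundary of that disc. By Cauchy's estimate, $|g|\le d^{-m}$ implies
$|g'|\le e(m+1)d^{-m-1}$. Induction then gives
$|V_n|\le K^{n+1}n!\,d^{-2n}$ for a large $K$.

The formal time derivatives of $V$ and $V_x$ at the origin are thus bounded by
$C^{n+1}(n!)^2$. By Borel's theorem in Gevrey classes \cite{Petzsche}, there
are smooth functions $g_0(t),g_1(t)$ with these derivatives at $0$ and with
$\sup|g_i^{(n)}|\le C_1^{n+1}(n!)^2$.

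We solve \eqref{eq:normal} in the $x$ direction with Cauchy data $g_0,g_1$. On
a small time interval, put
$\|g\|_\rho=\sum_n\rho^n(n!)^{-2}\sup|g^{(n)}|$. These norms are
submultiplicative, and
$\|g'\|_{\rho'}\le C(\rho-\rho')^{-2}\|g\|_\rho$ for $\rho'<\rho\le1$. The data
have finite norm for some $\rho_0$. Each Picard iteration integrates twice in
$x$ and differentiates once in $t$. Dividing $[\rho_0/2,\rho_0]$ into $n$ equal
parts bounds the $n$th Picard term, in the norm $\|\cdot\|_{\rho_0/2}$, by
\[
 C\,(Cn^2)^n\,|x|^{2n}/(2n)!.
\]
The series converges for small complex $x$. Its sum is a solution that is
smooth in $t$ and analytic in $x$. Its Taylor series at the origin is
determined by those of $g_0$ and $g_1$, so it is the formal solution.
Analyticity in $x$ now gives the prescribed slice.
\end{proof}

\section{Chattering on a fixed analytic curve}\label{app:curve}
This appendix proves Lemma~\ref{lem:curve}. Countable sets of times are
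discarded without further comment.

\emph{Step 1: a normal form.} Move the curve to $x=0$. Divide $H_j-H_i$ by the
largest power of $x$ common to its three coefficients, and write the quotient
as $u[v]=\alpha v_{xx}+\beta v_x+g$. If $\alpha(\cdot,0)\not\equiv0$, then
Lemma~\ref{lem:regular} applies. If $\alpha(\cdot,0)$ and $\beta(\cdot,0)$ both
vanish identically, then $g(t,0)\ne0$ and there is no chattering.

In the remaining case, divide by $-\beta$ and then subtract $g(t,0)x$ from $v$.
The Bellman equation keeps its form, and
\[
 u[v]=\alpha v_{xx}-v_x+g,\qquad\alpha(t,0)=g(t,0)=0.
\]
At a chattering point, $v_x=0$. Dividing $u[v](t,x_n)=0$ by $x_n$ gives
$(\alpha_x-1)v_{xx}+g_x=0$ there. If $\alpha_x(\cdot,0)\not\equiv1$, this
determines $v_{xx}$, and hence $v_t$, as analytic functions of time, and
Lemma~\ref{lem:one} applies. We may therefore assume that $\alpha=x+O(x^2)$.

Suppose that chattering occurs, say from the right, on an uncountable set $E'$
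of times. On $E'$ we have $v_x(t,0)=0$ and, after removing isolated times,
$v_{tx}(t,0)=0$. Put $q(t)=v_t(t,0)$. By Lemma~\ref{lem:one},
\begin{equation}\label{eq:avoid}
 \{t\in E':(t,q(t))\in Y\}\ \text{ is countable for every thin }Y\subset\R^2.
\end{equation}
If $k$ and $l$ are both active at $(t,0)$, then $(q-f_k)/a_k=(q-f_l)/a_l$. This
defines a thin set unless $a_k(\cdot,0)\equiv a_l(\cdot,0)$. We may thus assume
that, for each $t\in E'$, all actions in $\cA(t,0)$ have the same function
$a_k(\cdot,0)$.

\emph{Step 2: an expansion.} Let $t_0\in E'$, and let $V$ be a glued solution
with $s=P=0$ and $Q(t_0)=q(t_0)$. Then $v$ has contact with $V$ at $(t_0,0)$.
Let $w=v-V$, normalized to vanish there, and put $\rho=|x|+|t-t_0|^{1/2}$.
Near this point only actions in $\cA(t_0,0)$ are active for $v$ or for $V$.
Hence $w$ solves \eqref{eq:N} with $|A-a|\le C\rho$, where $a$ is their common
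coefficient at the point.

We use a standard fact about the heat equation \cite{Han}. Let $\nu>2$ be
noninteger, and suppose that $|U|\le1$ and $|U_t-aU_{xx}|\le\rho^{\nu-2}$ in a
unit backward cylinder. Then $|U-\Pi|\le C\rho^\nu$ in the half-size cylinder,
for some polynomial solution $\Pi$ of $\Pi_t=a\Pi_{xx}$ of parabolic degree
less than $\nu$.

Suppose that $|w|\le K\rho^\mu$ for a half-integer $\mu\ge\frac32$, as is the
case for $\mu=\frac32$. By \eqref{eq:scaled},
$|w_t-aw_{xx}|\le CK\rho^{\mu-1}$. Therefore
\begin{equation}\label{eq:iterate}
 |w-\Pi|\le CK\rho^{\mu+1},
\end{equation}
where $\Pi$ is homogeneous of degree $\mu+\frac12$. If $\Pi=0$, repeat the
argument. By Proposition~\ref{prop:zeros}(b), the process stops. Thus, for some
$d$ and some $\lambda\ne0$,
\begin{equation}\label{eq:heat}
 r^{-d}w(t_0+r^2t,rx)\longrightarrow\lambda h_d(t,x),\qquad
 h_d=\sum_{k\le d/2}\frac{d!\,(at)^kx^{d-2k}}{k!\,(d-2k)!},
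\end{equation}
as $r\downarrow0$, locally uniformly for $t\le0$. The estimates in
Proposition~\ref{prop:three} show that the derivatives $\partial_x$,
$\partial_t$, and $\partial_{tx}$ converge as well.

Contact forces $d\ge4$. It follows that $q$ has a left derivative $q'(t_0)$,
and that
\begin{equation}\label{eq:five}
 d\ge5\quad\Longleftrightarrow\quad q'(t_0)=Q'(t_0).
\end{equation}
Applying this to the family $Q\equiv c$, and using \eqref{eq:avoid}, we may
assume that $q'$ exists throughout $E'$.

\emph{Step 3: a differential relation.} Use the family $Q=c_0+c_1t$, and
identify its parameters $(t,c_0,c_1)$ with $(t,Q,Q')$. Let $t_0\in E'$, and
suppose that $(t_0,q,q')$ lies outside the thin set of Lemma~\ref{lem:glue}.
Choose $V$ with $Q=q$ and $Q'=q'$ at $t_0$. By \eqref{eq:five} and
\eqref{eq:scaled}, $u[v]-u[V]=O(x^4)$ at time $t_0$. Since $u[v]$ vanishes along
$x_n\downarrow0$, the coefficient of $x^3$ in the right-hand expansion of $u[V]$
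is zero.

On the right, $V$ solves $V_t=H_l[V]$ for some $l$. At $x=0$ this equation
expresses $V_{xx}$, $V_{xxx}$, and $V_{xxxx}-Q'/a_l^2$ as analytic functions of
$(t,Q)$. The coefficient in question is therefore $Q'/(3a_l^2)$ plus an
analytic function of $(t,Q)$. Its zero set is thin. We conclude that the
points $(t,q,q')$, $t\in E'$, all lie in a thin subset of $\R^3$.

By the constant rank theorem and induction on dimension, a thin subset of
$\R^3$ is covered by countably many analytic graphs over the $(t,q)$ plane and
a set whose projection to that plane is thin. By \eqref{eq:avoid}, we may pass
to an uncountable subset of $E'$ on which $q'=F(t,q)$ for one analytic function
$F$.

\emph{Step 4: a contradiction.} Let $Q(t,c)$ be a local general solution of
$Q_t=F(t,Q)$, with $Q_c\ne0$, and let $V^c$ be the corresponding glued
solutions. After a further reduction, we may assume that the points $(t,q(t))$,
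$t\in E'$, lie in one such chart and outside its thin set. Since $E'$ is
uncountable, it contains a point $t_0$ and a sequence $t_n\uparrow t_0$. Define
$c_n$ by $Q(t_n,c_n)=q(t_n)$ for $n\ge0$, and put $r_n^2=t_0-t_n$.

Let $w=v-V^{c_0}$. Then \eqref{eq:heat} holds with $d\ge5$. Since
$w_x(t_n,0)=0$, we have $\partial_xh_d(-1,0)=0$, so $d$ is even. Moreover,
\[
 |c_n-c_0|\le C|w_t(t_n,0)|\le Cr_n^{d-2}.
\]
Let $w^n=v-V^{c_n}$, normalized to vanish at $(t_n,0)$, and put
$\hat w^n(t,x)=r_n^{-d}w^n(t_n+r_n^2t,r_nx)$. The time and state derivatives of
$V^{c_n}-V^{c_0}$ are $O(r_n^{d-2})$ and $O(r_n^{d-2}|x|)$, respectively. Hence
the functions $\hat w^n$ are uniformly bounded on $\cQ_1$.

By \eqref{eq:five}, each $\hat w^n$ vanishes to order at least five at the
origin. The constants in \eqref{eq:scaled} and \eqref{eq:iterate} are uniform in
$n$, because the actions in $\cA(t_0,0)$ have the same variance along the whole
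line $x=0$. Three applications of \eqref{eq:iterate} give
$|\hat w^n|\le C(|x|+|t|^{1/2})^{9/2}$ in a fixed cylinder. By
\eqref{eq:scaled}, $|\hat w^n_t(t,0)|\le C|t|^{5/4}$ there.

On the other hand, $Q(\cdot,c_n)-Q(\cdot,c_0)$ has time derivative
$O(r_n^{d-2})$. Therefore
\begin{align*}
 \hat w^n_t(t,0)&=r_n^{2-d}\bigl[w_t(t_n+r_n^2t,0)-w_t(t_n,0)\bigr]+O(r_n^2)\\
 &\longrightarrow\lambda\bigl[\partial_th_d(t-1,0)-\partial_th_d(-1,0)\bigr].
\end{align*}
It follows that $\partial_t^2h_d(-1,0)=0$. This is impossible, because
$h_d(t,0)$ is a nonzero multiple of $t^{d/2}$ with $d/2\ge3$. \qed

\end{document}
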